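# Convergence Analysis of Contrastive Divergence with Polylogarithmically Many Gibbs Steps

Claude

*Autonomous unpublished manuscript*

Ma and Wang proved that the log-likelihood of a Restricted Boltzmann Machine converges under Contrastive Divergence when each Gibbs chain is exponentially long in the current weights. The weights are often unbounded, so this leaves open how many Gibbs steps are needed and whether the learned distribution converges. We show that the right number of steps is a power of the accumulated learning rate. For the learning rate $1/t$, an explicit rule uses $(\log t)^{O(1)}$ steps at update $t$ and makes the learned distribution converge with probability 1. A schedule of this order can also be fixed in advance. With arbitrarily high probability, the entire infinite run then coincides with a run that uses exact samples. These results hold for all data, without bounded weights or regularization. Finally, we give a machine with $m$ visible units for which the critical power is $m/2+O(1)$.

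## 1. Introduction

Restricted Boltzmann Machines (RBMs) are commonly trained by Hinton's Contrastive Divergence (CD) algorithm [1], which estimates the model expectation by a Gibbs chain started at the data. Fischer and Igel [2] bounded the resulting bias. Sutskever and Tieleman [3] showed that the one-step update is not a gradient. Yuille [4] gave convergence conditions that involve the unknown optimum. Jiang et al. [5] and Glaser et al. [6] proved consistency and statistical rates for fully observed exponential families with compact parameter sets. Younes [7] allowed unbounded weights for a different algorithm, in which one chain persists across updates.

Ma and Wang [8] treated CD with hidden units and unconstrained weights. Their Theorem 5 states that the log-likelihood converges if $\sum\gamma_t=\infty$, $\sum\gamma_t^2<\infty$, and the sampling error is at most $c\gamma_t$, where $\gamma_t$ is the learning rate. Their Theorem 7 secures this error with

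$$k_t\ge \frac{\log(c\gamma_t)}{\log\big(1-e^{-(m+n)\bar a(w_t)}\big)} \tag{1}$$

Gibbs steps. Here $m+n$ is the number of units and $\bar a(w)$ is the largest absolute input that a unit can receive. Put $\tau_t=1+\sum_{s<t}\gamma_s$. The immediate bound $\bar a(w_t)=O(\tau_t)$ allows (1) to be exponential in $\tau_t$, and the usual descent estimate lowers the exponent only to $o(\sqrt{\tau_t})$.

The general theory of gradient methods does not close this gap. Bertsekas and Tsitsiklis [9] and Karandikar and Vidyasagar [10] obtained convergence of objective values under summable bias, with no logarithmic bound on the iterates. Tadić and Doucet [11] allowed a bias that merely vanishes. Tadić [12] and Dereich and Kassing [13] proved convergence of the iterates, for $\gamma_t=t^{-\alpha}$ with $\alpha>3/4$ and $\alpha>2/3$, respectively. The conclusions of [11–13] hold on the event that the iterates stay bounded, which has probability 0 for many RBM data sets (Section 3.4). For diverging iterates, Soudry et al. [14] found an expansion in iterated logarithms, with bounded remainder, for deterministic linear classification. Do et al. [15] proved directional convergence of exact gradient flows of definable functions, and [16] studies their non-oscillation.

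In this paper, we strengthen Theorems 5 and 7 of [8]. Their conclusion holds whenever the sampling error tends to zero (Theorem 6). For a class of learning rates that includes $t^{-\alpha}$, $2/3<\alpha\le1$, we prove three further results.

1. An explicit rule uses $\tau_t^{O(1)}$ Gibbs steps and, with probability 1, makes the learned distribution converge (Theorem 8).
2. A schedule $K\tau_t^B\log(t+2)$, fixed in advance, makes CD agree with exact sampling at every update with arbitrarily high probability (Theorem 10).
3. A power of $\tau_t$ is necessary, and the exponent must grow with the machine (Theorem 11).

Section 2 describes the algorithm. Section 3 determines the asymptotic behavior of the weights, and Section 4 turns it into bounds on the number of Gibbs steps. Section 5 concludes.

## 2. Contrastive Divergence Learning Algorithm

Let the visible state $x$ and the hidden state $h$ range over finite sets, and let

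$$p(x,h;w)=\frac{e^{w\cdot g(x,h)}}{Z(w)},\qquad w\in\mathbb R^d. \tag{2}$$

This covers every RBM whose units take finitely many real values. For a data distribution $q$, the objective is

$$f(w)=-\sum_x q(x)\log p(x;w)\ge0. \tag{3}$$

In [8], $q$ is a point mass. With $\bar g(x;w)=\sum_h p(h\mid x;w)g(x,h)$, we have

$$\nabla f(w)=\sum_{x,h}p(x,h;w)g(x,h)-\sum_xq(x)\bar g(x;w). \tag{4}$$

The Hessian of $f$ is the covariance of $g$ minus an average of conditional covariances. Hence $\nabla f$ is bounded and Lipschitz.

The starting point $w_0$ is fixed. At update $t$, CD draws $x^{(0)}\sim q$, samples $h^{(i)}\sim p(\cdot\mid x^{(i)};w_t)$ and $x^{(i+1)}\sim p(\cdot\mid h^{(i)};w_t)$ in turn, and sets

$$w_{t+1}=w_t+\gamma_t\big(\bar g(x^{(0)};w_t)-\bar g(x^{(k_t)};w_t)\big). \tag{5}$$

The number $k_t\ge1$ may depend on the history $\mathcal F_t$. We also allow $k_t=\infty$, meaning that $x^{(\infty)}\sim p(\cdot\,;w_t)$ independently of $x^{(0)}$. The run with every $k_t=\infty$ is the *exact run*, denoted by $w_t^*$.

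Let $p_k(\cdot\mid x;w)$ be the law of $(x^{(k)},h^{(k)})$ given $x^{(0)}=x$, and let $p_k(\cdot\,;w)$ be its average over $q$. The sampling error is

$$\varepsilon(w,k)=\sum_xq(x)\sum_{\tilde x,\tilde h}\big|p_k(\tilde x,\tilde h\mid x;w)-p(\tilde x,\tilde h;w)\big|,\qquad \varepsilon_t=\varepsilon(w_t,k_t). \tag{6}$$

Throughout, the learning rates are positive and deterministic, with

$$\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty. \tag{7}$$

Where stated, we also assume

$$\gamma_t=O(\tau_t^{-2-\delta})\quad\text{for some }\delta>0. \tag{8}$$

We write $P_V$ for orthogonal projection onto $V$ and $\log^{(j)}$ for the $j$-fold iterated logarithm. The constant $C$ may change from line to line.

## 3. Convergence of the CD Algorithm

We first prove gradient inequalities that remain valid at infinity. From them we derive a convergence theorem for gradient methods with errors, which we then apply to CD.

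### 3.1. Gradient Inequalities at Infinity

*Definable* means definable in the real field with restricted analytic functions and all real powers. We use the following facts [17, 18].

- Semialgebraic sets, the functions $y\mapsto y^\lambda$ on $(0,\infty)$, and restrictions of analytic functions to compact intervals are definable. So is anything obtained from these by a first-order formula, including derivatives.
- A definable family of nonempty sets has a definable selection.
- A positive definable function $y(T)$ is $C^1$ for large $T$, and $y(T)/T^\lambda$ has a finite positive limit for some real $\lambda$. Moreover, $Ty'(T)/y(T)\to\lambda$.

A $C^1$ function $\varphi$ on an open set $U\subset\mathbb R^d$ is *log-definable* if the image of its graph under coordinatewise exponentiation is definable. The objective (3) is log-definable, because $e^f=\prod_xp(x;w)^{-q(x)}$. The class is closed under negation and under adding linear functions. If it contains $\varphi$, it contains $\log|\varphi-c|$ on $\{0<|\varphi-c|<1\}$, because the logarithm is definable on $[e^{c-1},e^{c+1}]$.

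In the next three lemmas, $\varphi$ is log-definable and $X\subset\mathbb R^{d+1}$ is its graph. For $\zeta\in X$, we let $\nu=\nu(\zeta)$ be the unit normal in the direction $(\nabla\varphi,-1)$.

**Lemma 1.** *Let $V\subset\mathbb R^{d+1}$ be a subspace, let $\theta\perp V$ be a unit vector, and put $V_\theta=V+\mathbb R\theta$. There is $A\ge1$ such that, for $R\ge1$ and $\zeta\in X$, the conditions*

$$\operatorname{dist}(\zeta,V_\theta)\le R,\qquad|\theta\cdot\zeta|\ge AR,\qquad\|P_V\nu\|\le e^{-AR}$$

*imply $\|P_{V_\theta}\nu\|\le e^{-R}$.*

*Proof.* Let $(\ell_i)$ be an orthonormal basis of $V_\theta^\perp$. For $M,T\ge e$, let $X(M,T)$ be the set of $\zeta\in X$ with

$$|\ell_i\cdot\zeta|\le\log M\ \text{ for all }i,\qquad|\theta\cdot\zeta|\ge\log T,\qquad\|P_V\nu\|\le\frac1T,\qquad\|P_{V_\theta}\nu\|>\frac1M.$$

After exponentiating $\zeta$, this is a definable family. It increases with $M$ and decreases with $T$.

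Suppose that, for some $M$, it is nonempty for every $T$. Definable selection gives $\zeta(T)\in X(M,T)$ with $\zeta(T)=\lambda\log T+O(1)$ and $T\zeta'(T)\to\lambda$ for some vector $\lambda$. The first two conditions give $\lambda\in V_\theta$ and $\theta\cdot\lambda\ne0$. Since $\nu\cdot\zeta'=0$, we have $\nu\cdot\lambda\to0$. Together with $P_V\nu\to0$, this gives $P_{V_\theta}\nu\to0$, contradicting the last condition.

Thus $T(M)=\inf\{T\ge e:X(M,T)=\emptyset\}$ is finite, definable, and nondecreasing. For some $A\ge1$, it satisfies $T(M)<M^A$ for all $M\ge e$. Take $M=e^R$. □

The next lemma is a tangent-space counterpart of the polyhedral structure of logarithmic limit sets [19].

**Lemma 2.** *For every subspace $V\subset\mathbb R^{d+1}$, there are a constant $C$ and a finite family $\mathcal L$ of subspaces containing $V$ with the following property. If $R\ge1$, $\zeta\in X$, and $\|P_V\nu\|\le e^{-R}$, then some $L\in\mathcal L$ satisfies*

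$$\operatorname{dist}(\zeta,L)\le CR,\qquad\|P_L\nu\|\le Ce^{-R}.$$

*Proof.* We first prove an auxiliary claim by downward induction on $\dim V$. There are $C_V\ge1$ and a finite family $\mathcal L_V$ such that, whenever $R\ge1$ and

$$\|P_V\nu\|\le\exp\big(-C_V\max\{R,\operatorname{dist}(\zeta,V)\}\big), \tag{9}$$

some $L\in\mathcal L_V$ has $\operatorname{dist}(\zeta,L)\le C_VR$ and $\|P_L\nu\|\le e^{-R}$.

For $V=\mathbb R^{d+1}$, (9) never holds. Otherwise, for each unit vector $\theta\perp V$, take $A_\theta$ from Lemma 1 and put $C_\theta=C_{V_\theta}$. Cover the unit sphere of $V^\perp$ by finitely many balls with centers $\theta$ and radii $1/(2A_\theta C_\theta)$. Using these centers, set

$$C_V=\max_\theta2A_\theta C_\theta,\qquad\mathcal L_V=\{V\}\cup\bigcup_\theta\mathcal L_{V_\theta}.$$

Assume (9) and let $\rho=\operatorname{dist}(\zeta,V)$. If $\rho\le C_VR$, take $L=V$. Otherwise, choose a ball containing $P_{V^\perp}\zeta/\rho$, and put $R'=\rho/(2A_\theta)$ for its center $\theta$. Then

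$$R'\ge C_\theta\max\{R,\operatorname{dist}(\zeta,V_\theta)\},\qquad\theta\cdot\zeta\ge\rho/2=A_\theta R',\qquad\|P_V\nu\|\le e^{-A_\theta R'}.$$

Lemma 1 gives $\|P_{V_\theta}\nu\|\le e^{-R'}$. Hence (9) holds for $V_\theta$, and the claim follows by induction.

For the zero subspace, (9) always holds. Given any $V$, take $\mathcal L=\{L+V:L\in\mathcal L_{\{0\}}\}$ and use $\|P_{L+V}\nu\|\le C(\|P_L\nu\|+\|P_V\nu\|)$. □

**Lemma 3.** *There are a finite set $\mathcal K\subset\mathbb R$ and $\kappa>0$ such that*

$$\|\nabla\varphi(w)\|\ge\kappa\min\{1,\operatorname{dist}(\varphi(w),\mathcal K)\}\qquad\text{for all }w\in U. \tag{10}$$

*Proof.* Let $\psi$ be log-definable, apply Lemma 2 to $\psi$ with $V=\{0\}$, and let $\mathbf e$ be the last coordinate vector. Choose $\sigma>0$ below every nonzero value of $\|P_L\mathbf e\|$, $L\in\mathcal L$. Fix $R\ge1$ with $Ce^{-R}<\sigma/2$.

Where $\|\nabla\psi\|$ is small enough, $\|\nu+\mathbf e\|<\sigma/2$. The subspace given by Lemma 2 then has $\|P_L\mathbf e\|<\sigma$, so $L\perp\mathbf e$ and $|\psi|\le CR$. Thus, for some $\eta>0$, we have $\|\nabla\psi\|\ge\eta$ wherever $|\psi|\ge1/\eta$.

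Taking $\psi=\varphi$ handles all values of $\varphi$ outside a compact interval. Taking $\psi=\log|\varphi-c|$ gives $\|\nabla\varphi\|\ge\eta_c|\varphi-c|$ whenever $\varphi$ lies in a neighborhood of $c$. Cover the compact interval by finitely many such neighborhoods, and let $\mathcal K$ be the set of their centers. □

### 3.2. Gradient Methods with Errors and Convergence Theorem

We begin with a deterministic lemma. Two of its devices are adapted from the proof of Thom's gradient conjecture by Kurdyka, Mostowski, and Parusiński [20]: adding a small control term, and dividing the objective by its leading rate of decay. Here they are iterated, and each iteration removes one direction.

**Lemma 4.** *Let $\varphi$ be log-definable on $U$, let $V\subset\mathbb R^d$ be a subspace, and put $P=P_{V^\perp}$. Let $w:[\tau_*,\infty)\to U$ be a step function with finitely many jumps on bounded intervals. Put $u(\tau)=\nabla\varphi(w(\tau))$, and suppose that $D(\tau)=\int_\tau^\infty\|u\|^2$ is finite. Assume that, for some $\delta>0$, $z_*\in V^\perp$, and $\varphi_\infty\in\mathbb R$:*

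*(i) $Pw(\tau)=z(\tau)+O(\tau^{-\delta})$, where $z(\tau)=z_*-\int_{\tau_*}^\tau Pu$;*

*(ii) $\varphi(w(\tau))-\varphi_\infty=(1+O(\tau^{-\delta}))D(\tau)+O(\tau^{-1-\delta})$;*

*(iii) $\|P_Vu\|=O\big(\tau^{-\delta}(\|u\|+1/\tau)\big)$.*

*Then there are $r\ge0$, pairwise orthogonal nonzero vectors $a_1,\dots,a_r\in V^\perp$, and a vector $z_\infty$ such that*

$$Pw(\tau)=\sum_{j=1}^ra_j\log^{(j)}\tau+z_\infty+o(1),\qquad\tau\big(\varphi(w(\tau))-\varphi_\infty\big)\to\|a_1\|^2,$$

*where $a_1=0$ if $r=0$. The tuple $(\varphi_\infty,a_1,\dots,a_r)$ lies in a finite set depending only on $\varphi$ and $V$.*

*Proof.* We use induction on $\dim V^\perp$. When this dimension is zero, the proof ends in Step 3. All estimates concern large $\tau$.

*Step 1: logarithmic growth.* Put $y=\varphi(w)-\varphi_\infty$ and $\beta=\delta/2$. Since $y\to0$ and $\liminf\|u\|=0$, Lemma 3 gives $\varphi_\infty\in\mathcal K$ and then $\|u\|\ge\kappa|y|$. Define

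$$F=D+\tau^{-1-\beta},\qquad G=-\log F,\qquad\mu=\big(\|u\|^2+(1+\beta)\tau^{-2-\beta}\big)^{1/2},\qquad\sigma=F/\mu.$$

Then $dF/d\tau=-\mu^2$, so $G$ is strictly increasing and

$$\frac d{d\tau}\frac1F=\frac1{\sigma^2},\qquad\Big\|\frac{dz}{dG}\Big\|\le\sigma. \tag{11}$$

By (ii), $D\le2|y|+O(\tau^{-1-\delta})$, so $\sigma$ is bounded. Consequently,

$$F=O(1/\tau),\qquad\log\tau-C\le G\le(1+\beta)\log\tau,\qquad\|z\|=O(G). \tag{12}$$

*Step 2: finitely many speed limits.* Apply Lemma 2 to $\chi=-\log(\varphi-\varphi_\infty)$ on $U'=\{0<\varphi-\varphi_\infty<1\}$, with the subspace $V\times\{0\}$. For $L\in\mathcal L$ not contained in $\mathbb R^d\times\{0\}$, let $a_L$ be the point of least norm in the affine space $A_L=\{a:(a,1)\in L\}$. Let $\mathcal A$ be the finite set consisting of $0$ and the numbers $\|a_L\|$.

Call $\tau$ *regular* if $D(\tau)\ge\tau^{-1-3\beta/4}$. At other times, $\sigma\le2\tau^{-\beta/4}$. At regular times, (ii), (iii), and $\|u\|\ge\kappa|y|$ give

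$$y/F=1+O(\tau^{-\beta/4}),\qquad y/D=1+O(\tau^{-\beta/4}),\qquad\|P_Vu\|\le\tau^{-\beta}\|u\|. \tag{13}$$

In particular, $w\in U'$ and $\chi(w)=G+o(1)$. The normal to the graph of $\chi$ is parallel to $(u,y)$, whose norm is comparable to $\|u\|$. By Lemma 2 and (i), for every $R\in[1,\beta\log\tau]$ some $L\in\mathcal L$ satisfies

$$\operatorname{dist}\big((z,G),L\big)\le CR,\qquad\|P_L(u,y)\|\le Ce^{-R}\|u\|. \tag{14}$$

Take $R=\sqrt G$. The first inequality shows that $A_L\ne\emptyset$ and $\operatorname{dist}(z/G,A_L)=o(1)$. The second, tested against $(a_L,1)$, gives $y\le(\|a_L\|+Ce^{-\sqrt G})\|u\|$. Put $\omega=\|a_L\|$ at regular times and $\omega=0$ otherwise. At all large times,

$$\omega\in\mathcal A,\qquad\sigma\le\omega+Ce^{-\sqrt G},\qquad\omega\le\|z\|/G+o(1). \tag{15}$$

*Step 3: convergence of $z/G$.* Let $\lambda=\liminf\|z\|/G$, and let $\lambda_0$ be the largest element of $\mathcal A\cap[0,\lambda]$. Choose $\eta>0$ with $\mathcal A\cap(\lambda,\lambda+3\eta]=\emptyset$.

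While $\|z\|\le(\lambda+2\eta)G$, (15) gives $\omega\le\lambda_0$, so $\|z\|-(\lambda+\eta)G$ decreases by (11). This quantity is negative at arbitrarily large times, and therefore stays negative. Hence, eventually,

$$\omega\le\lambda_0,\qquad\sigma\le\lambda_0+Ce^{-\sqrt G}. \tag{16}$$

Integration gives $\|z\|\le\lambda_0G+O(1)$. Thus $\|z\|/G\to\lambda=\lambda_0$.

If $\lambda=0$, (11) and (16) show that $z$ converges and $\tau F\to0$. The lemma then holds with $r=0$.

Suppose that $\lambda>0$, and fix any $\eta>0$. Over a late interval $G\in[G_1,(1+\eta)G_1]$, the norm $\|z\|$ increases by $(\lambda\eta+o(1))G_1$. Since $\mathcal A$ is finite, (15) and (16) force $\omega=\lambda$ somewhere in this interval. At such a time, some $a'\in A_L$ is within $o(1)$ of $z/G$, and

$$\|a'-a_L\|^2=\|a'\|^2-\lambda^2=o(1).$$

Also, $z/G$ varies by $O(\eta)$ over the interval. Since $\eta$ is arbitrary, $z/G$ approaches the finite set of points $a_L$. By continuity, it converges to one of them. Call this point $a$. Then $a\in V^\perp$ and $\|a\|=\lambda$.

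*Step 4: the derivative in the direction $a$.* Fix $\eta\in(0,1)$, and define $\tau'<\tau$ by $G(\tau')=(1-\eta)G(\tau)$. Then $\|z(\tau)-z(\tau')\|\to\infty$, while the Cauchy–Schwarz inequality gives

$$\|z(\tau)-z(\tau')\|^2\le\tau D(\tau')\le\tau e^{-(1-\eta)G(\tau)}.$$

Together with (12), this proves $G\sim\log\tau$. Therefore all large times are regular.

Now use (14) with $R=\eta\log\tau$ for a small fixed $\eta\le\beta/4$. It gives $\operatorname{dist}((a,1),L)\le C\eta+o(1)$. Since $\mathcal L$ is finite, we can choose $\eta$ so that this forces $(a,1)\in L$. Hence

$$a\cdot u+y=O(\tau^{-\eta}\|u\|). \tag{17}$$

*Step 5: removing the direction $a$.* Introduce a new time $s$ by $ds=y\,d\tau$. Since $\int_\tau^{2\tau}\|u\|\le(\tau D)^{1/2}=O(1)$, the right side of (17) is integrable. Thus $a\cdot z-s$ converges and $s\sim\lambda^2\log\tau$. In particular, $\tau^{-\eta}=O(s^{-3})$. Put

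$$a^*=a/\lambda^2,\qquad\psi(w)=\log(\varphi(w)-\varphi_\infty)+a^*\cdot w,\qquad V'=V+\mathbb Ra,\qquad P'=P_{V'^\perp}.$$

The function $\psi$ is log-definable on $U'$, and its gradient along the curve is $\tilde u=u/y+a^*$. We verify (i)–(iii) for $(\psi,V')$ in the time $s$, with $\delta=1$.

Condition (i) follows from $P'\tilde u\,ds=P'u\,d\tau$. By (13) and (17), both $P_V\tilde u$ and $a\cdot\tilde u$ are $O(s^{-3}(1+\|\tilde u\|))$, which gives (iii).

For (ii), put $H=\log D+a^*\cdot z$. Then $H=\psi(w)+O(s^{-3})$, and $H=o(s)$ because $z/G\to a$. Moreover,

$$\frac{dH}{ds}=-\frac yD\|\tilde u-a^*\|^2-a^*\cdot(\tilde u-a^*)=-\|\tilde u\|^2+O\big(s^{-3}(1+\|\tilde u\|^2)\big). \tag{18}$$

So $H$ either converges or tends to $-\infty$. In the second case, Lemma 3 for $\psi$ bounds $\|\tilde u\|$ away from zero, and (18) contradicts $H=o(s)$. Hence $H$ converges and $\int^\infty\|\tilde u\|^2ds<\infty$. Integrating (18) from $s$ to infinity gives (ii).

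*Step 6: conclusion.* Since $\psi(w)$ and $a\cdot w-s$ converge, $ye^{s/\lambda^2}$ has a positive limit $Q$. This product is the derivative of $\lambda^2e^{s/\lambda^2}$ with respect to $\tau$, so $\lambda^2e^{s/\lambda^2}\sim Q\tau$. It follows that $\tau y\to\lambda^2$ and that $s-\lambda^2\log\tau$ converges. Therefore $\log^{(j)}s-\log^{(j+1)}\tau$ converges for every $j\ge1$.

Finally, $Pw=(a^*\cdot w)a+P'w$. The induction hypothesis for $P'w$ gives the expansion, with $a_1=a$. There are finitely many choices of $(\varphi_\infty,a)$, and they determine $(\psi,V')$. The finiteness assertion thus also follows by induction. □

**Theorem 5.** *Let $f\ge0$ be log-definable on $\mathbb R^d$, with a bounded Lipschitz gradient. Let the adapted sequence $w_t$ satisfy*

$$w_{t+1}=w_t+\gamma_t(-\nabla f(w_t)+v_t), \tag{19}$$

*where the errors $v_t$ are uniformly bounded. Put $\bar v_t=\mathbb E[v_t\mid\mathcal F_t]$. The following hold with probability 1.*

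*(a) If $\bar v_t\to0$, then $f(w_t)$ converges to some $f_\infty\in\mathcal K$, and $\nabla f(w_t)\to0$.*

*(b) If (8) holds and $\bar v_t=O(\tau_t^{-1-\delta})$, then*

$$w_t=\sum_{j=1}^ra_j\log^{(j)}\tau_t+w_\infty+o(1),\qquad f(w_t)=f_\infty+\frac{\|a_1\|^2+o(1)}{\tau_t}. \tag{20}$$

*Here $a_1,\dots,a_r$ are nonzero and pairwise orthogonal, with the convention $a_1=0$ if $r=0$. The random tuple $(f_\infty,a_1,\dots,a_r)$ lies in a finite set depending only on $f$.*

*Proof.* Put $\xi_t=v_t-\bar v_t$. By (7), the martingale series $\sum\gamma_t\xi_t$ converges.

(a) Let $z_t=w_t+\sum_{s\ge t}\gamma_s\xi_s$. Then $z_t-w_t\to0$ and $z_{t+1}=z_t-\gamma_t(\nabla f(z_t)+o(1))$, so

$$f(z_{t+1})-f(z_t)=-\gamma_t\big(\|\nabla f(z_t)\|^2+o(1)\big). \tag{21}$$

Let $J$ be a nondegenerate closed interval, possibly unbounded, that is disjoint from $\mathcal K$. By (10), for large $t$ the right side of (21) is at most $-c_J\gamma_t$ whenever $f(z_t)\in J$, for some $c_J>0$. Thus $f(z_t)$ cannot remain in $J$. Its increments tend to zero, so it also cannot cross $J$ upward infinitely often. Hence it converges to a point of $\mathcal K$.

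Suppose that $\|\nabla f(z_t)\|\ge2\eta>0$ infinitely often. By the Lipschitz property, the gradient norm stays above $\eta$ for a fixed length of $\tau$-time after each such $t$. Then (21) gives infinitely many decreases of a fixed size, a contradiction.

(b) Put $u_t=\nabla f(w_t)$. Taylor's formula gives

$$f(w_{t+1})-f(w_t)=-\gamma_t\|u_t\|^2+\gamma_tu_t\cdot\bar v_t+\gamma_tu_t\cdot\xi_t+O(\gamma_t^2). \tag{22}$$

For every $\eta>0$, comparison with an integral gives $\sum_{s\ge t}\gamma_s\tau_s^{-1-\eta}=O(\tau_t^{-\eta})$. The last three terms of (22) thus have convergent sums. Since $f\ge0$, the sum $D_t=\sum_{s\ge t}\gamma_s\|u_s\|^2$ is finite.

Consider the martingale series $\sum\gamma_t\tau_t^{\delta/2}\xi_t$ and $\sum\gamma_t\tau_t^{1+\delta/2}u_t\cdot\xi_t$. By (8), their total conditional variances are at most $C\sum\gamma_t\tau_t^{-2}$ and $CD_0$. Both therefore converge, and summation by parts gives

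$$\sum_{s\ge t}\gamma_s\xi_s=O(\tau_t^{-\delta/2}),\qquad\sum_{s\ge t}\gamma_su_s\cdot\xi_s=O(\tau_t^{-1-\delta/2}).$$

We also have $\sum_{s\ge t}\gamma_s^2=O(\tau_t^{-1-\delta})$ and $\sum_{s\ge t}\gamma_s\|\bar v_s\|=O(\tau_t^{-\delta})$, while

$$\sum_{s\ge t}\gamma_s|u_s\cdot\bar v_s|\le C\big(D_t\tau_t^{-1-2\delta}\big)^{1/2}\le C\tau_t^{-\delta}(D_t+1/\tau_t).$$

Set $w(\tau)=w_t$ on $[\tau_t,\tau_{t+1})$. Summing (19) and (22) verifies (i) and (ii) of Lemma 4 at the times $\tau_t$, with $V=\{0\}$ and exponent $\delta/2$. Between these times, the integrals change by only $O(\gamma_t)=O(\tau_t^{-2-\delta})$. Condition (iii) is trivial, so Lemma 4 gives (20). □

### 3.3. Convergence of CD and the Learning Rate

As in [8], we regard (5) as a gradient method with errors.

**Theorem 6.** *For every model (2), every $q$, and every $w_0$, the following hold with probability 1.*

*(a) If $\varepsilon_t\to0$, then $f(w_t)$ converges and $\nabla f(w_t)\to0$.*

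*(b) If (8) holds and $\varepsilon_t=O(\tau_t^{-1-\delta})$, then (20) holds and the joint distribution $p(x,h;w_t)$ converges.*

*Proof.* By (4), the update (5) has the form (19), with bounded errors and

$$\bar v_t=\sum_{x,h}\big(p(x,h;w_t)-p_{k_t}(x,h;w_t)\big)g(x,h).$$

Thus $\|\bar v_t\|\le\varepsilon_t\max\|g\|$, and Theorem 5 applies. By (20), each log-ratio $w_t\cdot(g(x',h')-g(x,h))$ has a limit in $[-\infty,\infty]$. Hence each probability converges. □

Part (a) contains Theorem 5 of [8], with $\varepsilon_t\le c\gamma_t$ weakened to $\varepsilon_t\to0$. Part (b) covers the usual learning rates.

**Corollary 7.** *Let $\gamma_t=\gamma(t+t_0)^{-\alpha}$, where $\gamma,t_0>0$ and $2/3<\alpha\le1$. The conclusions of Theorem 6(b) hold if $\varepsilon_t\le c\gamma_t$. For $\alpha=1$, it suffices that $\varepsilon_t=O((\log t)^{-1-\delta})$ for some $\delta>0$, and then $\|w_t\|=O(\log\log t)$.*

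*Proof.* For $\alpha<1$, we have $\gamma_t\asymp\tau_t^{-\alpha/(1-\alpha)}$ and $\alpha/(1-\alpha)>2$. For $\alpha=1$, we have $\tau_t\sim\gamma\log t$. □

### 3.4. Consistency of CD

Expansion (20) identifies the limit $p_\infty$ in Theorem 6(b). Its support consists of the states that maximize $(a_1\cdot g,\dots,a_r\cdot g)$ lexicographically, and on this support it is proportional to $e^{w_\infty\cdot g}$. Since $f_\infty$ is finite, $p_\infty(x)>0$ whenever $q(x)>0$. Passing to the limit in (4) gives the likelihood equations

$$\sum_{x,h}p_\infty(x,h)g(x,h)=\sum_{x,h}q(x)p_\infty(h\mid x)g(x,h).$$

Consistency cannot in general be expressed through limit points of $w_t$. Suppose that a binary visible unit of an RBM is constant on the data, as happens with a single training example or a pixel that is always blank. The derivative of $f$ with respect to its bias then never vanishes, so Theorem 6(a) forces $\|w_t\|\to\infty$. Under the hypotheses of (b), we then have $r\ge1$, and the order $1/\tau_t$ in (20) is exact.

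## 4. Convergence of the CD Algorithm for RBMs

### 4.1. Sufficient Numbers of Gibbs Steps

For an RBM with $m$ visible and $n$ hidden units,

$$w\cdot g(x,h)=\sum_{i,j}w_{ij}h_ix_j+\sum_jb_jx_j+\sum_ic_ih_i.$$

Let $\Lambda$ be the largest difference between two values of a unit, and put $\Delta(w)=\Lambda^2\sum_{i,j}|w_{ij}|$.

As a function of $h$, the quantity $\log(p(h\mid x;w)/p(h\mid x';w))$ has oscillation at most $\Delta(w)$ and is nonnegative somewhere. Hence $p(h\mid x;w)\ge e^{-\Delta(w)}p(h\mid x';w)$. Every row of the visible transition matrix therefore dominates $e^{-\Delta(w)}$ times a fixed row. Doeblin's contraction argument gives a variant of the bound in [2]:

$$\varepsilon(w,k)\le2\big(1-e^{-\Delta(w)}\big)^k\le2\exp\big(-ke^{-\Delta(w)}\big). \tag{23}$$

For $\{0,1\}$ units, the absolute weights at any unit sum to at most $2\bar a(w)$, so $\Delta(w)\le(m+n)\bar a(w)$. Condition (1) thus implies $\varepsilon_t\le2c\gamma_t$, and Theorem 6 also contains Theorem 7 of [8].

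Let $B_0$ be the maximum of $\Delta(a_1)$ over the finite set in Theorem 5. It depends only on the machine and on $q$.

**Theorem 8.** *Assume (8), and choose*

$$k_t=\big\lceil2e^{\Delta(w_t)}\log(1+\tau_t)\big\rceil.$$

*With probability 1, the conclusions of Theorem 6(b) hold and*

$$\lim_{t\to\infty}\frac{\log k_t}{\log\tau_t}=\Delta(a_1)\le B_0.$$

*In particular, for $\gamma_t=\gamma/(t+t_0)$, we have $k_t\le(\log t)^{B_0+o(1)}$.*

*Proof.* By (23), $\varepsilon_t\le2\tau_t^{-2}$. We may take $\delta\le1$ in (8), so Theorem 6(b) applies. By (20), $\Delta(w_t)/\log\tau_t\to\Delta(a_1)$. □

Like (1), this rule consults the current weights. To remove that dependence, we compare CD with the exact run by a standard maximal coupling.

**Lemma 9.** *For a deterministic schedule $k_t$, put $S=\sum_t\varepsilon(w_t^*,k_t)$. The CD run and the exact run from the same $w_0$ can be coupled so that, for every $\eta>0$,*

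$$\mathbb P\big(w_t\ne w_t^*\text{ for some }t,\ \text{and }S\le\eta\big)\le\eta.$$

*Proof.* While the runs agree, give them the same $x^{(0)}$ and couple $x^{(k_t)}$ maximally with $x^{(\infty)}$. After they separate, continue them independently. Given the past, the probability of first separating at update $t$ is at most $\varepsilon(w_t^*,k_t)$.

The partial sum $S_t=\sum_{s\le t}\varepsilon(w_s^*,k_s)$ is known before that update. The probability in the lemma is therefore at most

$$\mathbb E\sum_t\varepsilon(w_t^*,k_t)\mathbf 1\{S_t\le\eta\}\le\eta.\qquad\square$$

**Theorem 10.** *Assume (8), and fix $w_0$, $B>B_0$, and $\eta>0$. There is $K$ such that every deterministic schedule with*

$$k_t\ge K\tau_t^B\log(t+2) \tag{24}$$

*admits a coupling with $\mathbb P(w_t=w_t^*\text{ for all }t)\ge1-\eta$. In particular, the conclusions of Theorem 6(b) hold with probability at least $1-\eta$.*

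*Proof.* The exact run has no sampling error, so it satisfies Theorem 6(b). Hence $Y=\sup_t\tau_t^{-B}e^{\Delta(w_t^*)}$ is finite with probability 1. Choose $Y_0$ with $\mathbb P(Y>Y_0)\le\eta/2$. On $\{Y\le Y_0\}$, (23) and (24) give

$$S\le2\sum_{t\ge0}(t+2)^{-K/Y_0},$$

which is at most $\eta/2$ for large $K$. Apply Lemma 9. □

For $\gamma_t=\gamma/(t+t_0)$, a schedule of order $(\log t)^{B+1}$ therefore suffices. It brings the law of the whole infinite CD run within $\eta$, in total variation, of the law of the exact run.

### 4.2. Necessary Numbers of Gibbs Steps

Consider the $\{0,1\}$-valued RBM with $m\ge3$ visible units and one hidden unit. Let $q$ be uniform on $\{\mathbf 0,\mathbf 1\}$, so that $\inf f=\log2$. We say that a run *learns $q$* if its visible distribution converges to $q$.

**Theorem 11.** *For this machine, the following hold.*

*(a) If $k_t=O(\tau_t^B)$ with $B<m/2-1$, then, from every $w_0$, CD learns $q$ with probability 0.*

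*(b) Assume (8), and fix $w_0$, $B>\lceil m/2\rceil$, and $\eta>0$. For large $K$, CD with any deterministic schedule satisfying (24) learns $q$ with probability at least*

$$1-\eta-C_m\Big(f(w_0)-\log2+\sum_t\gamma_t^2\Big),$$

*where $C_m$ depends only on $m$.*

*Proof.* We first analyze any run, with $1\le k_t\le\infty$, on the event that it learns $q$.

*Step 1: the two limiting states.* Given $h$, the visible units are independent, and a product distribution supported on $\{\mathbf 0,\mathbf 1\}$ is a point mass. Every limit point of the joint distribution is therefore uniform on a pair

$$s_0=(x^0,0),\qquad s_1=(x^1,1),\qquad\{x^0,x^1\}=\{\mathbf 0,\mathbf 1\}.$$

There are two such pairs, and successive distributions differ by $o(1)$. Hence the joint distribution converges. We fix the pair and work on the corresponding event.

Let $\ell=g(s_1)-g(s_0)$, let $\Pi$ be the projection onto $\ell^\perp$, and put

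$$\hat g(s)=\Pi\big(g(s)-g(s_0)\big),\qquad\Phi(w)=\sum_{s\ne s_0,s_1}e^{w\cdot\hat g(s)}.$$

Since $w_t\cdot\ell\to0$, we have $p(s;w_t)=(\tfrac12+o(1))e^{w_t\cdot\hat g(s)}$. Thus $\Phi(w_t)\to0$, and the flip probabilities $\pi_{jh}=p(x_j\ne x_j^h\mid h;w_t)$ are $O(\Phi(w_t))$.

The number $N(x,h)=\#\{j:x_j\ne x_j^h\}$ is an affine function of $g(x,h)$ that vanishes exactly at $s_0$ and $s_1$. So there is $a^\circ\perp\ell$ with $a^\circ\cdot\hat g(s)=-N(s)$. It follows that

$$\Phi/\|a^\circ\|\le\|\nabla\Phi\|\le C\Phi. \tag{25}$$

*Step 2: the flip probabilities are $O(1/\tau_t)$.* The conditional mean of $\Pi(w_{t+1}-w_t)$ is $\gamma_t\sum_s(p_0(s)-p_{k_t}(s))\hat g(s)$, and $\hat g(s_0)=\hat g(s_1)=0$. Outside the pair, $p_0$ charges only the states $(x^{1-h},h)$, each with mass $O(\Phi^m)$.

Markov kernels contract total variation, and the visible distribution tends to $q$. Since $p(h)\to1/2$, the law of $h^{(k-1)}$ is $(1+o(1))p(h)$, uniformly in $k\ge1$. Consequently $p_k(s)=(1+o(1))p(s)$, uniformly in $k$ and $s$. Therefore

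$$\mathbb E[\Pi(w_{t+1}-w_t)\mid\mathcal F_t]=\gamma_t\big(-\tfrac12\nabla\Phi(w_t)+o(\Phi(w_t))\big). \tag{26}$$

The function $\log\Phi$ has a bounded gradient, which lies in $\ell^\perp$, and a bounded Hessian. Thus

$$\log\Phi(w_{t+1})-\log\Phi(w_t)=-\gamma_t\big(\tfrac12+o(1)\big)\frac{\|\nabla\Phi(w_t)\|^2}{\Phi(w_t)}+R_t, \tag{27}$$

where $R_t$ is a martingale difference of size $O(\gamma_t)$ plus a term $O(\gamma_t^2)$. By (7), $\sum R_t$ converges.

Put $\Psi_t=\Phi(w_t)\exp(\sum_{i\ge t}R_i)$. By (25) and (27), $\log(\Psi_t/\Psi_{t+1})\asymp\gamma_t\Psi_t$. Hence $1/\Psi_{t+1}-1/\Psi_t\asymp\gamma_t$, and

$$\Phi(w_t)\asymp1/\tau_t. \tag{28}$$

*Step 3: proof of (a).* In one Gibbs step, the hidden unit leaves the value $h$ with probability $\rho/p(h)$, where

$$\rho=\sum_x\frac{p(x,0)p(x,1)}{p(x)}\le\sum_x\sqrt{p(x\mid0)p(x\mid1)}\le\prod_{j=1}^m\big(\sqrt{\pi_{j0}}+\sqrt{\pi_{j1}}\big)=O(\tau_t^{-m/2}).$$

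The mean increment of the hidden bias is $\gamma_t\mathbb E[h^{(0)}-h^{(k_t)}\mid\mathcal F_t]=O(\gamma_tk_t\tau_t^{-m/2})$. This is summable when $B<m/2-1$. The martingale part also converges, so the hidden bias converges.

However, that bias equals $\log(p(\mathbf 0,1)/p(\mathbf 0,0))$. Exactly one of these two states belongs to the limiting pair, so the bias diverges. This contradiction proves (a).

*Step 4: proof of (b).* Consider the exact run on the event $\mathcal E$ that it learns $q$. By (25), $\|\nabla\Phi\|\le\|a^\circ\|\,\|\nabla\Phi\|^2/\Phi$. Sum (26), compare with (27) and (28), and use $w_t^*\cdot\ell\to0$. Since the martingale terms converge, we obtain

$$\|w_t^*\|\le(\|a^\circ\|+o(1))\log\tau_t.$$

Every limit point $a'$ of $w_t^*/\log\tau_t$ thus satisfies $a'\perp\ell$ and $\|a'\|\le\|a^\circ\|$.

The log-odds $\vartheta_{jh}=\log((1-\pi_{jh})/\pi_{jh})$ are linear forms in $w$. We have $\vartheta_{jh}(a^\circ)=1$, and (28) gives $\vartheta_{jh}(a')\ge1$. For a vector in $\ell^\perp$ on which these forms are positive,

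$$|b_j|=\vartheta_{j0},\qquad|w_{1j}|=\vartheta_{j0}+\vartheta_{j1},\qquad|c_1|=\sum_j\vartheta_{jh^*},$$

where $x^{h^*}=\mathbf 1$. The norm is therefore strictly increasing in each form, which forces $a'=a^\circ$. Hence $\pi_{jh}=\tau_t^{-1+o(1)}$.

Keeping one $x$ with $\lfloor m/2\rfloor$ ones in the sum defining $\rho$ now gives $\rho(w_t^*)\ge\tau_t^{-\lceil m/2\rceil+o(1)}$. So $Y=\sup_t\tau_t^{-B}/\rho(w_t^*)$ is finite on $\mathcal E$.

The two-state hidden chain has second eigenvalue $1-\rho/(p(h=0)p(h=1))$. This is at most $1-\rho$, and it is nonnegative by Jensen's inequality. Thus $\varepsilon(w,k)\le2(1-\rho)^{k-1}\le6e^{-k\rho}$. Choose $Y_0$ with $\mathbb P(\mathcal E,\,Y>Y_0)\le\eta/2$, and apply Lemma 9 as in Theorem 10. For large $K$, CD learns $q$ with probability at least $\mathbb P(\mathcal E)-\eta$.

It remains to bound $\mathbb P(\mathcal E)$. For the exact run, (22) and Fatou's lemma give $\mathbb Ef_\infty\le f(w_0)+C\sum\gamma_t^2$. The limit $f_\infty\ge\log2$ lies in a finite set depending only on $m$, and $\mathcal E=\{f_\infty=\log2\}$. Markov's inequality completes the proof. □

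Take $\gamma_t=1/(t+t_0)$ with $t_0$ large, and a starting point with $f(w_0)$ close to $\log2$. A schedule of order $(\log t)^B$ fails with probability 1 when $B<m/2-1$, however large its constant is. When $B>\lceil m/2\rceil+1$, a large constant gives success with probability close to 1. In particular, no exponent independent of the machine can work in Theorem 10.

## 5. Conclusions

The number of Gibbs steps that CD needs is governed by a power of the accumulated learning rate. For the learning rate $1/t$, polylogarithmically many steps per update are sufficient for every finite RBM and every data distribution, and they are necessary in general. With these steps, the learned distribution converges to a solution of the likelihood equations even when the weights diverge.

Our results concern energies that are linear in the parameters. The general exponent $B_0$ and the constant $K$ are not computed explicitly. For learning rates that satisfy (7) but not (8), we prove convergence of the likelihood and its gradient, and we leave open the convergence of the distribution and the polynomial bound on $k_t$.
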